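\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm,amssymb,mathrsfs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\Prob{\mathbb P}
\def\Mod{\mathscr M}
\def\Cont{\mathscr C}
\def\PW{\mathsf{PW}}
\def\e{\mathrm e}
\def\i{\mathrm i}
\def\T{\mathrm T}
\def\Int{\mathcal I}
\def\Syn{\mathcal S}
\def\bfV{\mathbf V}
\def\bfP{\mathbf P}
\def\bfc{\mathbf c}
\def\bfs{\mathbf s}
\def\bfx{\mathbf x}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Fold Synchronization and Stable Reconstruction for Modulo Hysteresis Operators with Random Gain and Offset}
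\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
In modulo hysteresis sampling, a fold of height $\delta$ takes a positive time $\alpha$.
Signals of bandwidth $\Omega$ whose amplitude exceeds the slew limit $\delta/(\alpha\Omega)$ can therefore trigger overlapping folds.
We consider the modified modulo hysteresis operator with linear transients and positive hysteresis below the threshold.
If the slope of the input varies slowly, we show that its folds synchronize into bursts, with high probability over a random gain and offset.
For small $\alpha\Omega$ and signals that are small outside $n$ sampling periods, this leads to a stable reconstruction algorithm at every fixed rate above the Nyquist rate.
At fixed failure probability, it tolerates noise that is polynomially small in $n$ and the amplitude, and it admits amplitudes of order $\delta/(n(\alpha\Omega)^2)$ up to a logarithm.
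For noiseless samples of trigonometric polynomials of degree up to $1/(\alpha\Omega)$ divided by a logarithm, orthogonal matching pursuit removes the factor $n$, using logarithmically many samples per transient.
Without randomization, the polynomial noise guarantee fails for every decoder and every fixed oversampling factor.
\end{abstract}

\begin{IEEEkeywords}
Unlimited sampling, modulo hysteresis, synchronization, Nyquist rate, orthogonal matching pursuit.
\end{IEEEkeywords}

\section{Introduction}

A function $g$ in the Paley-Wiener space $\PW_\Omega$ can be reconstructed from samples with period $\T \leq \frac{\pi}{\Omega}$~\cite{Shannon1948}, as long as the analog-to-digital converter does not saturate.
Unlimited sampling~\cite{Bhandari2020} avoids saturation by folding $g$ into $[-\lambda,\lambda]$, and its central feature is that the required sampling rate does not depend on the amplitude.
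Romanov and Ordentlich~\cite{Romanov2019} showed by linear prediction that every rate above the Nyquist rate suffices.
The stability of the problem is studied in~\cite{Romero2026}.

These results rest on the fact that input and output differ by a multiple of $2\lambda$.
In the hardware model of Florescu, Krahmer and Bhandari~\cite{Florescu2022}, a fold has height $\delta = 2\lambda - h$ and is spread over a transient of length $\alpha$, during which this lattice structure is lost.
Their guarantee~\cite[Lemma 4]{Florescu2022} requires in particular $\T \geq \alpha$ and $\T\Omega\|g\|_\infty \leq \min\{h,\delta\}$.
Thus, the rate grows with the amplitude, and the amplitude stays below the {\em slew limit} $\delta/(\alpha\Omega)$, beyond which the signal can outrun a fold.

Beckmann and Jeschke~\cite{Beckmann2025} modified the encoder so that it stays in range beyond this limit, by triggering new folds while earlier ones are in progress.
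They proved identifiability for $\T < \frac{\pi}{\Omega}$ under the condition $\|g''\|_\infty \leq 2h/\alpha^2$, which admits amplitudes of order $h/(\alpha\Omega)^2$.
The proof discards all folded samples and gives no noise bound.
For their algorithm, based on orthogonal matching pursuit (OMP), they observed instabilities when there are many long transients and suggested changing the dictionary.
In~\cite{Beckmann2026} they treat general transients, adapt OMP to them and show that folding may never stop without the curvature condition.
We know of no published result on whether the identifiable signals beyond the slew limit can be recovered stably, let alone close to the Nyquist rate.

In this work we give a positive answer for typical inputs.
We assume linear transients and $0 < h < \lambda$, and we let the input have a random gain and offset.
In Section~\ref{sec:sync}, we show that the feedback in the modified encoder synchronizes overlapping folds if the slope varies slowly.
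Once the slope is known, a sample again reveals the signal modulo $\delta$, up to a binary choice.
In Section~\ref{sec:nyquist}, we use this to reconstruct signals of amplitude $A$ that are small outside $n$ sampling periods, for any fixed $\Omega\T < \pi$.
Let $p$ be the failure probability and $Q = 3nA/(p\delta)$.
If $\alpha\Omega\log Q$ is small, we tolerate noise of size $\delta Q^{-C}$ for
\begin{equation*}
\delta \leq A \leq \max\Bigl\{\frac{\delta}{4\alpha\Omega},\; \frac{p}{Cn\log Q}\cdot\frac{\delta}{(\alpha\Omega)^2}\Bigr\}.
\end{equation*}
The second bound exceeds the slew limit if $n \log Q \ll p/(\alpha\Omega)$, and it has the same power of $\alpha\Omega$ as the curvature condition.
In Section~\ref{sec:OMP}, we prove an OMP guarantee for periodic signals and long transients.
Finally, Section~\ref{sec:worst} shows that the randomization cannot be dropped from the result of Section~\ref{sec:nyquist}.

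\section{Synchronization of Folds}\label{sec:sync}

All signals are real-valued.
Let $0 < h < \lambda$, $\alpha > 0$, $\delta = 2\lambda - h$ and $\varepsilon_\alpha(t) = \min\{1,\max\{0,t/\alpha\}\}$.

\begin{definition}[Modified Modulo Hysteresis~\cite{Beckmann2025}]
For a Lipschitz function $G$ with $|G(0)| < \lambda$, let $\kappa_0 = 0$, $\zeta_0 = G$ and
\begin{align*}
\kappa_{i+1} &= \inf\{t > \kappa_i \mid |\zeta_i(t)| \geq \lambda\}, \\
\zeta_{i+1} &= \zeta_i - \delta \sgn(\zeta_i(\kappa_{i+1})) \, \varepsilon_\alpha(\cdot - \kappa_{i+1}),
\end{align*}
with $\zeta_{i+1} = \zeta_i$ if $\kappa_{i+1} = \infty$.
The output is $\Mod G = \lim_i \zeta_i$.
\end{definition}

Given a signal $g$, we apply $\Mod$ to
\begin{equation*}
G = a g + \xi,
\end{equation*}
where $a$ and $\xi$ are independent and uniformly distributed on $[1,2]$ and $[-d,d]$, respectively, with $d = (\lambda-h)/4$.
Both are drawn once for the whole signal.

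Except in Section~\ref{sec:worst} and in the statements of Theorems~\ref{thm:nyquist} and~\ref{thm:OMP}, we choose units such that $\alpha = \delta = 1$.
Then $0 < h < 1$, $2\lambda = 1+h$ and $\lambda = 1-4d$.
We write $v = G'$, $\Z^\ast = \Z\setminus\{0\}$ and $\Lambda = (\lambda+\Z) \cup (-\lambda+\Z)$.
The randomness enters only through the following estimates.

\begin{lemma}\label{lem:random}
For $x \in \R$ and $\rho \geq 0$ we have
\begin{equation}\label{eq:gain}
\Prob(\dist(ax,\Z^\ast) \leq \rho) \leq 10\rho.
\end{equation}
For fixed $a$ and a finite union of intervals $E$ we have
\begin{equation}\label{eq:offset}
\Prob(G(E) \cap \Lambda \neq \emptyset \mid a) \leq |E| \, \|v\|_\infty / d.
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{eq:gain} we may assume $\rho < \frac12$ and $|x| \geq \frac14$.
Then $ax$ is uniform on an interval of length $|x|$, so the probability is at most $2\rho(|x|+1)/|x| \leq 10\rho$.
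In \eqref{eq:offset}, the offset must lie in $\Lambda - ag(E)$.
This set has measure at most $2|E|\,\|v\|_\infty$ in any unit interval, and $\xi$ has density $1/(2d)$.
\end{proof}

A fold at $\kappa$ is {\em active} on $[\kappa,\kappa+1)$.
The definition allows $\kappa_{i+1} = \kappa_i$, and we call the set of all folds at one point a {\em burst}.
A burst at $s$ is {\em fresh} if no earlier fold is active at $s$.
In this case $G(s) - \Mod G(s)$ is an integer, so that $G(s) \in \Lambda$.

Suppose that the output reaches $\lambda$ at $s$, where $v(s) \notin \Z^\ast$, and that $q \leq v(s)$ earlier folds are active, all of positive sign.
After $i \geq 1$ new folds the right derivative of the output is $v(s)-q-i$, and a further fold is triggered at $s$ exactly if this is positive.
Hence, the size of the burst is
\begin{equation}\label{eq:size}
\lfloor v(s) \rfloor + 1 - q.
\end{equation}

\begin{definition}[Synchronization]
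The encoder is {\em synchronized} at $t$ if either no fold is active at $t$, or the active folds form a single fresh burst whose position $s$, sign $\sigma$ and size $K$ satisfy $\sigma v(s) \geq 0$ and $K = \lfloor |v(s)| \rfloor + 1$.
\end{definition}

Synchronization can be lost near a {\em resonance}, by which we mean a point $c$ with $v(c) \in \Z^\ast$.
To describe what happens there, fix $\ell \in \N$ and set $W = 2\ell+2$.
Let $v(c) = K \geq 1$ and assume that $\theta = v - K$ satisfies
\begin{equation}\label{eq:crossing}
\begin{aligned}
-\tfrac12 < \theta < 0 &\quad \text{on } [c-1,c), \\
0 < \theta < \tfrac12 &\quad \text{on } (c,c+W].
\end{aligned}
\end{equation}
Start the encoder with a fresh positive burst at $b_0 \in (c-1,c)$, which has size $K$.
The depth $u = \lambda - \Mod G$ satisfies $u(b_0) = 0$ and $u' = q - v$, where $q$ counts the active folds.
The evolution therefore depends only on $v$ and $b_0$.
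If $u$ returns to zero at some $s_0 < b_0+1$, then $s_0 > c$ and a single fold is triggered there.

We say that {\em pair $j$ is formed} if this evolution leads to a burst of size $K$ at $b_j$ and a single fold at $s_j \in (b_j,b_j+1)$, and no other fold is active at $s_j$.
From $s_j$ until the next burst,
\begin{equation*}
u' = \begin{cases}
1-\theta & \text{before } b_j+1, \\
1-K-\theta & \text{on } (b_j+1,s_j+1), \\
-K-\theta & \text{after } s_j+1.
\end{cases}
\end{equation*}
Thus $u < 1 < 2\lambda$, and the next burst is positive and occurs at some $b_{j+1} \in (b_j+1,s_j+2)$.
It is fresh if $b_{j+1} \geq s_j+1$.
Otherwise it has size $K$ by \eqref{eq:size}, and from then on
\begin{equation*}
u' = \begin{cases}
1-\theta & \text{before } s_j+1, \\
-\theta & \text{on } (s_j+1,b_{j+1}+1), \\
-K-\theta & \text{after } b_{j+1}+1.
\end{cases}
\end{equation*}
Again $u < 1$, and the next burst occurs at some $s_{j+1} \in (s_j+1,b_{j+1}+2)$.
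Either it is fresh, or it is a single fold and pair $j+1$ is formed.
Since $b_{j+1} < b_j+2$ unless the burst at $b_{j+1}$ is fresh, all these steps with $j < \ell$ end before $b_0+W$, so that \eqref{eq:crossing} applies to them.

The key observation is that the two-burst state is repelling.

\begin{lemma}\label{lem:repel}
Under \eqref{eq:crossing}, the points $b_0 \in (c-1,c)$ for which the pairs $0,\ldots,\ell$ are all formed lie in an interval $E_c$ of length at most $2^{1-\ell}$, which depends only on $v$, $c$ and $\ell$.
\end{lemma}

\begin{proof}
Let $\Theta(t) = \int_c^t \theta$.
Integrating $u'$ between consecutive bursts gives $\Theta(s_0) = \Theta(b_0)$ and
\begin{gather}
(K-1) b_{j+1} + \Theta(b_{j+1}) = K(b_j+1) - s_j + \Theta(s_j), \label{eq:big} \\
\Theta(s_{j+1}) = s_j + 1 - b_{j+1} + \Theta(b_{j+1}). \label{eq:small}
\end{gather}
Take two such points $b_0 < \tilde b_0$ and set $B_j = \tilde b_j - b_j$ and $S_j = s_j - \tilde s_j$.
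As $\Theta$ decreases before $c$ and increases after $c$, we have $S_0 > 0$.
Assume that $B_j \geq B_0$ and $S_j > 0$.
On $(c,c+W]$, the function $t - \Theta(t)$ has slope at least $\frac12$.
Hence, passing to the second solution increases the right-hand side of \eqref{eq:big} by at least $KB_j$.
The left-hand side has slope in $(0,K)$, which gives $B_{j+1} \geq B_j$.
Now \eqref{eq:small} yields
\begin{equation*}
\Theta(s_{j+1}) - \Theta(\tilde s_{j+1}) \geq S_j + \tfrac12 B_0,
\end{equation*}
and $0 < \Theta' < \frac12$ implies $S_{j+1} \geq 2S_j + B_0$.
By induction, $S_\ell \geq 2^{\ell-1} B_0$.
On the other hand, $S_\ell < b_\ell + 1 - \tilde b_\ell < 1$.
\end{proof}

A fresh burst can only occur where $G$ takes a value in $\Lambda$, and a random offset is unlikely to put such a point into any $E_c$.
This avoids the need to track the history of the encoder.

\begin{theorem}\label{thm:sync}
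Let $\ell \in \N$, $W = 2\ell+2$ and $L > 0$.
Let $g \in \Cont^3(\R)$ have bounded derivatives of orders one to three, with $|g(0)| \leq d$ and $\|g''\|_\infty \leq \frac{h}{4W}$.
Assume that $Z$ intervals of length $W$ cover the zeros of $g''$ in $[-W,L+W]$.
Then, except with probability at most
\begin{equation*}
p_0 = 40 Z W^2 \|g'''\|_\infty + \tfrac{4}{d} (L+1) \|g'\|_\infty 2^{-\ell},
\end{equation*}
the following statements hold.
\begin{enumerate}
\item[(i)] The distinct folding points $\tau_1 < \tau_2 < \ldots$ in $[0,L]$ satisfy $\tau_{i+2} \geq \tau_i + 1$.
\item[(ii)] The encoder is synchronized at every $t \in [0,L]$ for which $[t-W,t]$ contains no resonance.
\end{enumerate}
If $\|g'\|_\infty < \frac12$, they hold for all $a$ and $\xi$.
\end{theorem}

\begin{proof}
Define $E_c$ by Lemma~\ref{lem:repel} if $v$ or $-v$ satisfies \eqref{eq:crossing} at $c$, and set $E_c = \emptyset$ otherwise.
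We require of every resonance $c \in [0,L]$ that
\begin{enumerate}
\item[(A)] $v(t) \neq v(c)$ for $0 < |t-c| \leq W$,
\item[(B)] $G$ takes no value in $\Lambda$ on $\{c\} \cup E_c$.
\end{enumerate}
If $\|g'\|_\infty < \frac12$, there is no resonance.
In general, fix one zero $z$ of $g''$ in each covering interval that contains one.
If (A) fails, then by Rolle's theorem $|c-z| \leq 2W$ for one of them, and Taylor's formula gives $\dist(ag'(z),\Z^\ast) \leq 4W^2\|g'''\|_\infty$.
By \eqref{eq:gain}, this accounts for the first term of $p_0$.
Next, fix $a$ such that (A) holds.
Since $W\|v'\|_\infty \leq \frac h2 < \frac12$, the resonances in $[0,L]$ are more than $W$ apart, so there are at most $L+1$ of them.
By Lemma~\ref{lem:repel} and \eqref{eq:offset}, the failure of (B) accounts for the second term.

Now assume (A) and (B).
The first burst is fresh, and we pass from one fresh burst $b_0 \leq L$ to the next.
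By symmetry, let its sign be positive.
Both cases below show that the opposite threshold is not reached during a transient or at its end.
Inductively, no negative fold is active just before $b_0$, and so $v(b_0) \geq 0$.
By (B), $b_0$ is no resonance, and the burst has size $K = \lfloor v(b_0) \rfloor + 1$.
For $t \leq b_0+1$ up to the next burst,
\begin{equation*}
u(t) = \int_{b_0}^t (K-v) \leq 1 + \tfrac12\|v'\|_\infty < 2\lambda.
\end{equation*}

\underline{Case 1:}
If $u$ has no zero in $(b_0,b_0+1)$, the next burst, if any, is fresh, and the encoder is synchronized until then.

\underline{Case 2:}
Otherwise, let $s_0$ be the first zero.
The encoder is synchronized on $[b_0,s_0)$, and there is $c \in (b_0,s_0)$ with $v(c) = K$.
If $c > L$, we are done.
If $c \leq L$, then (A), $v(b_0) < K$ and $u(s_0) = 0$ imply \eqref{eq:crossing}.
By (B) we have $b_0 \notin E_c$, so a fresh burst occurs before $c+W$.
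Synchronization is therefore only lost within $(c,c+W)$.

Fresh bursts are at distance at least $1$ from their predecessors, so this exhausts $[0,L]$ and proves (ii).
It also proves (i) if the burst at $\tau_{i+1}$ or $\tau_{i+2}$ is fresh.
Otherwise, (i) follows from $b_{j+1} > b_j+1$ and $s_{j+1} > s_j+1$.
\end{proof}

Thus at most two bursts start per transient time, however many folds overlap.
The effect resembles the synchronization of pulse-coupled oscillators~\cite{Mirollo1990}.
As $\ell$ only needs to be logarithmic in $L\|g'\|_\infty$, the curvature assumption is sharp up to a logarithm.
Indeed, for $g(t) = \gamma t^2/2$ every burst is followed by another within time $2/\gamma$, so (i) fails for all $a$ and $\xi$ if $\gamma > 4$ and $L$ is large.

\section{Reconstruction above the Nyquist Rate}\label{sec:nyquist}

Fix $\omega \in (0,\pi)$ and let $\T = \omega/\Omega$, $t_k = k\T$ and $I_k = [t_k-1,t_k]$.
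We are given noisy samples with
\begin{equation}\label{eq:noise}
|y_k - \Mod G(t_k)| \leq \nu \quad \text{for all } k \in \Z.
\end{equation}
For $\rho,\eta > 0$, we call the index $k$ {\em regular} with {\em label} $(m_k,N_k) \in \Z^2$ if
\begin{equation*}
\Mod G(t_k) = G(t_k) - N_k - m_k\phi_k
\end{equation*}
for some $\phi_k \in [0,1)$, where either $m_k = 0$ or, with $\sigma = \sgn(m_k)$ and $s = t_k - \phi_k$,
\begin{enumerate}
\item[(R1)] $G(s) = N_k + \sigma\lambda$ and $\sigma v(s) \geq 0$,
\item[(R2)] $\dist(v,\Z^\ast) \geq \rho$ and $\lfloor |v| \rfloor + 1 = |m_k|$ on $I_k$,
\item[(R3)] $\dist(m_k\phi_k,\Z) \geq \eta$.
\end{enumerate}

Given the label and an approximation $F \in \Cont^1(I_k)$ of $G$, we can undo the transient.
If $m_k \neq 0$, let $\phi_k(F)$ be the point $\phi \in [0,1]$ for which
\begin{equation*}
U_F(\phi) = \int_{t_k-\phi}^{t_k} \max\{\rho,\, |m_k| - \sigma F'(t)\} \, \mathrm dt
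\end{equation*}
is closest to $\lambda - \sigma y_k$.
If $m_k = 0$, let $\phi_k(F) = 0$.
We set
\begin{equation*}
\Phi_k(F) = y_k + N_k + m_k \phi_k(F).
\end{equation*}
The function $U_F$ has slope at least $\rho$, and we have $|U_F - U_{\tilde F}| \leq \sup_{I_k} |F'-\tilde F'|$.
Moreover, (R1) and (R2) give $U_G(\phi_k) = \lambda - \sigma\Mod G(t_k)$.
With $\mu = 1 + (1+\|v\|_\infty)/\rho$, every regular index therefore satisfies
\begin{equation}\label{eq:Phi}
\begin{aligned}
|\Phi_k(F) - \Phi_k(\tilde F)| &\leq \mu \sup\nolimits_{I_k} |F'-\tilde F'|, \\
|\Phi_k(G) - G(t_k)| &\leq \mu\nu.
\end{aligned}
\end{equation}

As in~\cite{Romanov2019}, we predict $G$ from its past.
Here, however, errors in the predicted slope feed back into the unfolded samples, and prediction near the Nyquist rate amplifies errors strongly.
We resolve this with weights in which differentiation is almost bounded.
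For $w_0,\ldots,w_r > 0$ and $J_i = [-i-\frac1r,-i]$, let
\begin{equation*}
\|\bfx\|_w = \max_{1 \leq j \leq r} \frac{|x_j|}{w_j}, \quad
\|f\|_\ast = \max_{0 \leq i \leq r} \sup_{J_i} \frac{|f|+|f'|}{w_i}.
\end{equation*}

\begin{lemma}\label{lem:interp}
There are $c_1 > 0$ and $C_1 \geq 1$, depending only on $\omega$, with the following property.
For every integer $r \geq C_1$ there are weights $w_i \in [\e^{-C_1 r},\e^{-c_1 r}]$ and a linear map $\Int: \R^r \to \Cont^1([-r-1,0])$ such that
\begin{equation*}
\|\Int\bfx\|_\ast \leq C_1 r \|\bfx\|_w, \quad
\|f - \Int (f(-j))_{j=1}^r\|_\ast \leq C_1 r
\end{equation*}
for all $\bfx \in \R^r$ and all entire $f$ that are real on $\R$ and satisfy $|f(z)| \leq \e^{\omega|\Imag z|}$.
\end{lemma}

\begin{proof}
We use Hermite's interpolation formula with a Blaschke product, cf.~\cite{Walsh1935}.
Define $\beta_0 \in (0,1)$ by
\begin{equation*}
\bigl(1-\tfrac{\omega}{\pi}\bigr) \log\tfrac{1}{1-\beta_0} = 5.
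\end{equation*}
Set $R = \frac{r+1}{2\beta_0}$, $X(z) = \beta_0 + z/R$ and $\beta_j = X(-j)$, so that $X$ maps $[-r-1,0]$ onto $[-\beta_0,\beta_0]$.
The function
\begin{equation*}
H(x) = \frac{1-x^2}{\pi x} \log\frac{1+x}{1-x}
\end{equation*}
is analytic in the unit disc, continuous on its closure, and has real part $|\Imag x|$ on the unit circle.
Its power series shows that it is even and decreases on $[0,1]$ to $H(1) = 0$.
Let
\begin{equation*}
\Pi(z) = \e^{\omega R H(X(z))} \prod_{j=1}^r \frac{X(z)-\beta_j}{1-\beta_j X(z)},
\end{equation*}
so that $|\Pi(z)| = \e^{\omega|\Imag z|}$ on the circle $|X(z)| = 1$.
Put $\Pi_0 = \Pi$, $\Pi_j(z) = \Pi(z)/(z+j)$ for $j \geq 1$, $w_i = |\Pi_i(-i)|$ and
\begin{equation*}
\Int\bfx = \sum\nolimits_{j=1}^r x_j L_j, \quad L_j = \Pi_j/\Pi_j(-j).
\end{equation*}

On $J_i$, the logarithmic derivative of $\Pi_i$ is $\sum_{j \neq i} \frac{1}{t+j} + O(1)$, which is $O(\log r)$.
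Hence $|\Pi_i|+|\Pi_i'|$ and $|\Pi|+|\Pi'|$ are $O(w_i \log r)$ on $J_i$, and
\begin{equation*}
|L_j|+|L_j'| = O\Bigl(\frac{w_i}{w_j}\cdot\frac{\log r}{1+|i-j|}\Bigr) \quad \text{on } J_i.
\end{equation*}
Summation over $j$ gives the first inequality.
By the residue theorem, the interpolation error of $f$ at $t$ equals
\begin{equation*}
\frac{\Pi(t)}{2\pi\i} \oint_{|X(z)|=1} \frac{f(z)}{\Pi(z)(z-t)} \, \mathrm dz.
\end{equation*}
Since $|f/\Pi| \leq 1$ and $|z-t| \geq (1-\beta_0)R$ on the contour, the integral and its derivative are $O(1)$.
This gives the second inequality.

It remains to bound the weights.
From below,
\begin{equation*}
w_i \geq (2R)^{-r} \prod\nolimits_{j \neq i} |i-j| \geq (4R)^{-r} (r-1)! \geq \e^{-C_1 r}.
\end{equation*}
For the upper bound, let $x = \beta_i$ and $\Gamma(x,s) = \log\bigl|\frac{1-xs}{x-s}\bigr|$.
This kernel is symmetric, nonnegative and decreases as $s$ moves away from $x$.
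Comparing the sum with an integral, we get
\begin{align*}
\log w_i &= \omega R H(x) - \sum\nolimits_{j \neq i} \Gamma(x,\beta_j) + O(\log r) \\
&\leq \omega R H(x) - R\int_{-\beta_0}^{\beta_0} \Gamma(x,s) \, \mathrm ds + O(\log r).
\end{align*}
Direct integration gives $\int_{-1}^1 \Gamma(x,s) \, \mathrm ds = \pi H(x)$.
For $s > \beta_0$ we have $\Gamma(x,s) \leq \Gamma(\beta_0,s) \leq \log\frac{2(1-\beta_0)}{s-\beta_0}$, so each of the two omitted intervals contributes at most $2(1-\beta_0)$.
Finally, $(\pi-\omega)H(x) \geq (\pi-\omega)H(\beta_0) \geq 5(1-\beta_0)$.
Altogether, $\log w_i \leq -(1-\beta_0)R + O(\log r)$.
\end{proof}

For the last step of the reconstruction, fix a real Schwartz function $\psi$ with $\hat\psi = 1$ on $[-\omega,\omega]$ and $\supp\hat\psi \subseteq [-\pi,\pi]$.
Let $\Syn\bfx = \sum_{k} x_k \psi(\cdot/\T - k)$.
Then $\Syn (G(t_k))_k = G$ for $g \in \PW_\Omega$ and, after enlarging $C_1$,
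\begin{equation}\label{eq:synthesis}
\|\Syn\bfx\|_\infty + \T\|(\Syn\bfx)'\|_\infty \leq C_1 \|\bfx\|_\infty.
\end{equation}
The complete procedure is Algorithm~\ref{alg:unfold}, in which $h_\ast = \min\{h,1-h\}$ is the distance between $\lambda+\Z$ and $-\lambda+\Z$.
Note that it never locates the folds between two samples.

\begin{algorithm}[t]
\caption{(Predict and Unfold)}
\label{alg:unfold}
\begin{algorithmic}[1]
\Require Samples $(y_k)_{k \in \Z}$, parameters $n$, $\rho$, $\eta$, $r$
\State $(m_k,N_k) = (0,0)$ for $k \notin \{1,\ldots,n\}$
\For{$k = 1,\ldots,n$}
\State write $F_{\bfx} = (\Int\bfx)(\cdot/\T-k)$, $\Psi(\bfx) = (\Phi_{k-j}(F_{\bfx}))_{j=1}^r$
\State $F = F_{\bfx}$, where $\bfx$ is the $\lceil 2C_1 r\rceil$-th iterate of $\Psi$ at $0$
\If{$\dist(F(t_k)-y_k,\Z) < \eta/2$}
\State $m_k = 0$
\Else
\State $\sigma = \sgn F'(t_k)$ if $|F'(t_k)| \geq h_\ast/8$; otherwise,
\Statex \hspace{3em} $\sigma = \pm1$ minimizes $\dist(F(t_k),\sigma\lambda+\Z)$
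\State $m_k = \sigma\,(\lfloor |F'(t_k)| \rfloor + 1)$
\EndIf
\State $N_k = $ integer nearest to $F(t_k) - y_k - m_k\phi_k(F)$
\EndFor
\State $\hat\bfx = $ fixed point of $\bfx \mapsto (\Phi_k(\Syn\bfx))_{k \in \Z}$ in $\ell^\infty(\Z)$
\Ensure $\hat G = \Syn\hat\bfx$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:decode}
Let $g \in \PW_\Omega$, $A \geq \max\{1,\|g\|_\infty\}$ and $\|v'\|_\infty \leq h_\ast/64$.
Let $\eta \leq \min\{\rho,h_\ast/64\}$, and let all indices be regular, with label $(0,0)$ outside $\{1,\ldots,n\}$.
If $r \geq C_1$ and
\begin{equation}\label{eq:conditions}
\begin{gathered}
2C_1\mu r \leq \T, \qquad 80 C_1 r A \e^{-c_1 r} \leq \eta, \\
8\mu\nu\e^{C_1 r} \leq \eta,
\end{gathered}
\end{equation}
then Algorithm~\ref{alg:unfold} finds all labels and $\|\hat G - G\|_\infty \leq 2C_1\mu\nu$.
\end{lemma}

\begin{proof}
Assume that the labels before $k$ are correct, and let $\bfx^\ast = (G(t_{k-j}))_{j=1}^r$.
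Since $\|G\|_\infty \leq 3A$, Lemma~\ref{lem:interp} applies to $f(z) = G((z+k)\T)/(3A)$.
As $\T \geq r$, the map $t \mapsto t/\T-k$ sends $I_{k-i}$ into $J_i$.
By \eqref{eq:Phi} and \eqref{eq:conditions}, $\Psi$ has Lipschitz constant at most $\mu C_1 r/\T \leq \frac12$ with respect to $\|\cdot\|_w$, and
\begin{equation*}
\|\Psi(\bfx^\ast)-\bfx^\ast\|_w \leq \tfrac32 A + \mu\nu\e^{C_1 r} \leq 2A.
\end{equation*}
The $i$-th iterate thus has distance at most $2^{-i} \cdot 3A\e^{C_1 r} + 4A$ from $\bfx^\ast$, which is at most $7A$ for $i = \lceil 2C_1 r \rceil$.
On $I_k$ we obtain
\begin{equation*}
|F-G| + \T|F'-v| \leq 10 A C_1 r w_0 \leq \eta/8.
\end{equation*}

Hence $F(t_k)-y_k$ is within $\eta/4$ of $N_k + m_k\phi_k$, and by (R3) the test for $m_k = 0$ is correct.
Let $m_k \neq 0$.
Then (R2) shows that $|m_k|$ is found correctly.
Moreover, $|F'(t_k)-v| \leq h_\ast/32$ on $I_k$.
If $|F'(t_k)| \geq h_\ast/8$, then $v(s)$ is nonzero and has the sign of $F'(t_k)$.
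Otherwise, $|F(t_k)-G(s)| \leq h_\ast/4$.
In both cases (R1) shows that $\sigma$ is correct.
Finally, $N_k$ is correct because
\begin{equation*}
|F(t_k)-\Phi_k(F)| \leq \frac{\eta}{8} + \mu\nu + \frac{\mu\eta}{8\T} < \frac12.
\end{equation*}

By induction, all labels are correct.
By \eqref{eq:Phi} and \eqref{eq:synthesis}, the map in the last step has Lipschitz constant at most $\frac12$ and moves $(G(t_k))_k$ by at most $\mu\nu$.
Its fixed point is therefore within $2\mu\nu$ of this sequence, and \eqref{eq:synthesis} gives the claim.
\end{proof}

Combining this with synchronization yields our main result, which we state in the original units.

\begin{theorem}\label{thm:nyquist}
Let $0 < h < \lambda$ and $\Omega\T = \omega \in (0,\pi)$.
There is $C$, depending only on $h/\lambda$ and $\omega$, with the following property.
Let $n \in \N$, $A \geq \delta$, $p \in (0,1)$ and $Q = 3nA/(p\delta)$.
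Assume that $C\alpha\Omega\log Q \leq 1$ and that either
\begin{enumerate}
\item[(a)] $A \leq \dfrac{\delta}{4\alpha\Omega}$, or
\smallskip
\item[(b)] $\dfrac{\delta}{4\alpha\Omega} < A \leq \dfrac{p}{Cn\log Q}\cdot\dfrac{\delta}{(\alpha\Omega)^2}$.
\smallskip
\end{enumerate}
Let $g \in \PW_\Omega$ satisfy $\|g\|_\infty \leq A$ and $|g| \leq d$ outside $(0,n\T)$.
Then, with probability at least $1-p$, the following holds for all data \eqref{eq:noise} with $\nu \leq \delta Q^{-C}$.
Algorithm~\ref{alg:unfold}, with parameters independent of $g$, $a$, $\xi$ and $\nu$, returns $\hat G$ with
\begin{equation*}
\|\hat G - G\|_\infty \leq C\nu \cdot \begin{cases}
1 & \text{in case (a)}, \\
n\alpha\Omega A/(p\delta) & \text{in case (b)}.
\end{cases}
\end{equation*}
\end{theorem}

\begin{proof}
Let $\alpha = \delta = 1$.
By Bernstein's inequality, $\|v\|_\infty \leq V = 2\Omega A$, $\|v'\|_\infty \leq \gamma = 2\Omega^2 A$ and $\|g'''\|_\infty \leq \Omega^3 A$.
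We choose $\rho = \frac12$ in case (a), $\rho = \frac{p}{80n}$ in case (b), and
\begin{equation*}
\eta = \frac{h_\ast d \, p}{80 n (1+V)}, \qquad r = \ell = \lceil C_2 \log Q \rceil.
\end{equation*}
We first take $C_2$ large and then $C$ large in terms of $C_2$.
The assumptions then give $W \leq \T$ and $\gamma W \leq h_\ast/64$, and in case (b) they make $n\gamma W/p$ as small as we wish.

Apply Theorem~\ref{thm:sync} with $L = (n+1)\T$ and $Z \leq L/W+3$.
In case (a), its conclusions always hold.
In case (b), $L\Omega \leq 2\pi n$ gives
\begin{equation*}
p_0 = O(n\gamma W + nA2^{-\ell}) \leq p/2.
\end{equation*}

Next, we require $\dist(v,\Z^\ast) \geq \rho$ on $[t_k-W,t_k]$ for $1 \leq k \leq n$.
In case (a), this follows from $V \leq \frac12$.
In case (b), $\gamma W \leq \rho$ and \eqref{eq:gain} bound the failure probability by $20n\rho = p/4$.
The encoder is then synchronized at these $t_k$, which provides labels with (R1) and (R2).
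For (R3), fix $a$ and let $M_k = \lfloor |v(t_k)| \rfloor + 1$.
The points $s \in I_k$ with $\dist(M_k(t_k-s),\Z) < \eta$ form a set of measure $2\eta$.
If (R3) fails, $G$ takes a value in $\Lambda$ on this set.
By \eqref{eq:offset}, this happens for some $k$ with probability at most $2n\eta V/d \leq p/4$.

Indices $k \leq 0$ have label $(0,0)$.
On $[n\T,\infty)$ we have $|G| \leq 3d$, so $G$ avoids $\Lambda$ there, and the mean value theorem on $[t,t+2]$ gives $|v(t)| \leq 3d+2\gamma < 1$.
Hence the encoder is synchronized at $L$, no fold is active at $L$, and no further fold occurs.
For $t \geq L$, the integer $G(t) - \Mod G(t)$ has modulus at most $3d+\lambda < 1$.
So the indices $k > n$ have label $(0,0)$ as well.

It remains to check \eqref{eq:conditions}.
We have $\mu \leq 4$ in case (a) and $\mu \leq 500 n\Omega A/p$ in case (b).
In both cases the assumptions give $2C_1\mu r\Omega \leq \omega$, which is the first condition.
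Since $A/\eta = O(Q^2)$, the second holds by the choice of $C_2$.
The third follows from $\mu = O(Q)$ and $\nu \leq Q^{-C}$.
Lemma~\ref{lem:decode} completes the proof.
\end{proof}

If $a$ and $\xi$ are known, $(\hat G-\xi)/a$ approximates $g$ with the same bound.
The Nyquist threshold cannot be improved, since small signals are not folded and alias for $\Omega\T > \pi$.

As an example, fix $p$ and $0 < e < \frac12$, and let $\alpha\Omega \to 0$.
Then Theorem~\ref{thm:nyquist} covers $n \leq (\alpha\Omega)^{-e}$ and $A = \delta(\alpha\Omega)^{-2+2e}$.
In this regime, the number of overlapping folds can be of order $(\alpha\Omega)^{-1+2e}$, while the oversampling factor stays fixed and arbitrarily close to one.

\section{Reconstruction via OMP}\label{sec:OMP}

We now turn to long transients, $\alpha \gg \T$, and to the Fourier domain approach of~\cite{Beckmann2024,Beckmann2025}.
To make the discrete band limitation exact, let $g$ be a trigonometric polynomial of period $N\T$ and degree at most $D \geq 1$, and set $\Omega = \frac{2\pi D}{N\T}$.
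We are given $y_k = \Mod G(t_k)$ for $k = 0,\ldots,N+1$.

Beyond the slew limit, the first differences of the residual need not be sparse.
The residual is, however, piecewise linear, so we expand it in the hinge functions $\max\{0,\cdot-t_k\}$.
This amounts to taking second forward differences.
Let $\bfc \in \R^N$ consist of the second differences of $(y_k - G(t_k))_k$, and let
\begin{equation*}
\bfV = \bigl(\e^{-2\pi\i mk/N}\bigr)_{D < m < N-D,\; 0 \leq k < N}, \quad \bfs = \bfV\Delta^2 y.
\end{equation*}
Then $\bfV\bfc = \bfs$.
Starting from $\bfc^{(0)} = 0$, OMP adds to its index set a position at which $\bfV^\ast(\bfs-\bfV\bfc^{(i)})$ has maximal modulus, and takes the least squares solution on this set as $\bfc^{(i+1)}$.
It stops when this vector of correlations vanishes.
Knowing $\bfc$, we know the second differences of the periodic sequence $(G(t_k))_k$, which together with $G(0) = y_0$ determine $G$.

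\begin{theorem}\label{thm:OMP}
Let $0 < h < \lambda$.
There is $C$, depending only on $h/\lambda$, with the following property.
Let $g$ be as above with $|g(0)| \leq d$.
Let $A \geq \max\{\delta,\|g\|_\infty\}$, $p \in (0,1)$ and $Q = 3DA/(p\delta)$.
If
\begin{gather*}
A \leq \frac{1}{C\log Q}\cdot\frac{\delta}{(\alpha\Omega)^2}, \qquad D \leq \frac{p}{C\alpha\Omega\log Q}, \\
\T \leq \frac{\alpha}{C\log(2N)},
\end{gather*}
then with probability at least $1-p$, OMP recovers $\bfc$, and hence $G$, exactly in at most $|\supp\bfc|$ steps.
\end{theorem}

\begin{proof}
Let $\alpha = \delta = 1$ and let $g$ be nonconstant.
Apply Theorem~\ref{thm:sync} with $L = (N+1)\T$ and $\ell = \lceil C_2\log Q \rceil$.
For large $C$, its curvature assumption holds and $W \leq N\T$.
As $g''$ has at most $2D$ zeros per period, we can take $Z = 8D$.
Thus,
\begin{equation*}
p_0 = O\bigl(D\Omega W \cdot \Omega^2 A W + DA2^{-\ell}\bigr) \leq p
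\end{equation*}
if first $C_2$ and then $C$ are large.

We can only have $c_k \neq 0$ if some $\tau_i$ or $\tau_i+1$ lies in $(t_k,t_{k+2})$.
Each of these points affects at most two adjacent indices.
Splitting by the parity of $i$ and using (i), we see that $S = \supp\bfc$ is covered by eight sets whose gaps are at least $M = \lfloor 1/\T \rfloor$.

We have $\bfV^\ast\bfV = N(\mathbf I-\bfP)$, where $\bfP$ is the projection onto the frequencies $|m| \leq D$.
Its entries satisfy
\begin{equation*}
|P_{jk}| \leq \min\Bigl\{\frac{2D+1}{N},\; \frac{1}{2|j-k|_N}\Bigr\},
\end{equation*}
where $|\cdot|_N$ is the cyclic distance.
For given $j$ and $i \geq 0$, each of the eight sets contains at most four $k$ with $iM \leq |j-k|_N < (i+1)M$.
Since $(2D+1)/N \leq \Omega\T$, we obtain for large $C$
\begin{equation*}
\vartheta = \max_j \sum_{k \in S} |P_{jk}| \leq 32\,\Omega\T + \frac{16(1+\log N)}{M} < \frac12.
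\end{equation*}

The rest is the coherence argument of Tropp~\cite{Tropp2004}.
Let $\bfx = \bfc-\bfc^{(i)} \neq 0$ be supported in $S$.
Then the entries of $(\mathbf I-\bfP)\bfx$ have modulus at most $\vartheta\|\bfx\|_\infty$ outside $S$, while one entry in $S$ has modulus at least $(1-\vartheta)\|\bfx\|_\infty$.
So OMP selects an index in $S$.
This index is new, because the correlations vanish at those already selected.
Hence $\bfx = 0$ after at most $|S|$ steps.
\end{proof}

Here the amplitude is within a logarithm of the curvature condition of~\cite{Beckmann2025}, and the required sampling period does not depend on it.
In particular, there may be far more folds than samples.

\section{Worst-Case Inputs}\label{sec:worst}

We finally show that Theorem~\ref{thm:nyquist} needs an exceptional set.
The reason is that a sample taken just before a fold can have the same value as a sample taken on its transient.

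\begin{proposition}\label{prop:worst}
Let $0 < h < \lambda$, $\Omega\T = \omega \in (0,\pi)$ and $s \in \N$.
There is $C$, depending only on $h/\lambda$, $\omega$ and $s$, such that for $n \geq C$ and $0 < \alpha \leq \T/C$ the following holds.
There are $g_1,g_2 \in \PW_\Omega$, bounded by $2n\delta$ on $\R$ and by $d$ outside $(0,n\T)$, with $\|g_1-g_2\|_\infty \geq \delta/4$ and
\begin{equation*}
\sup_{k \in \Z} |\Mod g_1(k\T) - \Mod g_2(k\T)| \leq C\delta\,\frac{\T}{\alpha}\,n^{-s}.
\end{equation*}
\end{proposition}

\begin{proof}
Choose units with $\T = \delta = 1$.
Fix $\chi \in \Cont^\infty(\R)$ that is positive on $(\frac18,\frac78)$, vanishes elsewhere and equals $x$ on $[\frac14,\frac12]$.
We require that its only critical point in $(\frac18,\frac78)$ is a nondegenerate maximum of value $1$, and that $|\chi'| \geq \chi$ near the endpoints.
Fix a smooth $\chi_1 \geq 0$ with maximum $\frac12$ and support in $[0.3,0.4]$.
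Set $\phi(t) = \chi_1(t/n)$ and define
\begin{equation*}
f_2(t-\alpha\phi(t)) = n\chi\Bigl(\frac{t+\lambda}{n}\Bigr), \qquad f_1 = f_2-\phi.
\end{equation*}
The two functions agree outside $I = [0.3n,0.4n]$, have slope $1+O(1/n)$ on $I$ and satisfy $\|f_i^{(j)}\|_\infty = O(n^{1-j})$ for each $j$.

For large $C$, the last statement of Theorem~\ref{thm:sync} shows after rescaling that all bursts are fresh single folds.
They occur where $f_i$ rises through $\lambda,\ldots,\lambda+n-1$ and where it falls through $n-\lambda,\ldots,1-\lambda$.
Let $k \in I$ be an integer.
Then $f_2$ reaches $\lambda+k$ at $k-\alpha\phi(k)$, whereas $\lambda+k-\frac12 \leq f_1(k) \leq \lambda+k$.
Therefore,
\begin{equation*}
\Mod f_2(k) = f_2(k)-k-\phi(k) = f_1(k)-k = \Mod f_1(k).
\end{equation*}
At all other integers the inputs, the completed folds and the active folds agree, so the samples agree as well.

Let $g_i$ be the convolution of $f_i$ with a fixed real Schwartz function whose Fourier transform equals $1$ near $0$ and is supported in $[-\omega,\omega]$.
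By Taylor's formula, $g_i-f_i$ and its first two derivatives are $O(n^{-s-1})$.
Wherever $2d \leq f_i \leq n-2d$, which includes all the above levels, the choice of $\chi$ bounds $|f_i'|$ from below by a constant multiple of $1/n$.
Hence $g_i$ has the same sequence of folds as $f_i$, with folding points shifted by $O(n^{-s})$.
This changes each sample by $O(n^{-s}/\alpha)$.
Since $\|f_1-f_2\|_\infty = \frac12$, the claim follows.
\end{proof}

Take $\alpha = \T/n^2$, $A = 2n\delta$ and $p = \frac12$.
For large $n$, both signals then satisfy the assumptions of Theorem~\ref{thm:nyquist}(a) with $Q = 12n^2$.
As $s$ is arbitrary, no decoder can achieve its conclusion for both signals at $a = 1$ and $\xi = 0$, however large the fixed oversampling factor is.

Our guarantees are asymptotic in $\alpha\Omega$, and we have not optimized the constants.
The factor $n/p$ in Theorem~\ref{thm:nyquist}(b) arises mainly because every sample has to avoid the resonances, and we do not know whether it can be removed.
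It also remains open which of the nonlinear transients of~\cite{Beckmann2026} lead to synchronization.

\end{document}
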